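# Chi-Square Intervals Cover Identified Sets on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest confidence interval for a partially identified scalar profiles a likelihood ratio and cuts it at a $\chi^2_1$ quantile. Its usual justification requires the endpoints of the identified set to be locally linear in a reduced-form parameter. Without this, coverage can be very poor at particular parameter values. We show that it cannot be poor on average. With a Gaussian reduced form and sample size $n$, the probability of containing the entire identified set, averaged against a density $w$, is at least the nominal level minus $0.2\,n^{-1/2}\int\|\nabla w\|$. This holds for every structural model and every scalar parameter, with no smoothness, convexity or rank conditions. The result extends asymptotically to regular non-Gaussian reduced forms. It allows $d=o(n)$ Gaussian reduced-form parameters, and discrete data with $k$ cells when $k^2\log k=o(n)$. Both rates are sharp. In convex models it gives nearly nominal coverage at most individual parameter values. No such result holds for two-dimensional subvectors.

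## 1 Introduction

In a complicated structural model, it is hard to know how the identified set for a parameter depends on the distribution of the data. Its endpoints solve optimization problems, and they may have kinks or jumps wherever the binding constraints change. A researcher can often compute a profile likelihood interval but cannot check the conditions that justify it.

Chen, Christensen and Tamer (2018), henceforth CCT, propose two confidence sets (CSs) for the identified set of a scalar. Both are contour sets of a profile quasi-likelihood ratio (QLR). Their Procedure 2 simulates the cutoff from a posterior. Their Procedure 3 simply uses a $\chi^2_1$ quantile, and they prove it valid when each endpoint corresponds locally to a half-space of reduced-form parameters. In their simulations and applications the two procedures usually give similar answers.

In a likelihood model, Procedure 2 has one guarantee that needs no geometry. It is a credible set, so its coverage averaged over the prior is at least nominal. We ask whether Procedure 3 has a comparable guarantee. There is little reason to expect one, because it uses no prior and its cutoff ignores both the dimension and the shape of the model. Indeed, with ten reduced-form parameters, Section 3 gives a model in which the coverage of the 95% interval has lower limit 4.6% at *almost every* parameter value.

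The answer is nevertheless yes. Let $c_n(\gamma)$ be the probability that the level-$\alpha$ interval contains the whole identified set when the reduced form is $\gamma\in\mathbb R^d$. If $\hat\gamma\sim N(\gamma,I_d/n)$, then for every smooth density $w$,
$$
\int c_n(\gamma)\,w(\gamma)\,d\gamma\ \ge\ \alpha-\frac{1}{\sqrt{8\pi n}}\int\|\nabla w\|. \tag{1}
$$
The right side does not involve the structural model. The only requirement is that the endpoints be measurable functions of $\gamma$. The proof conditions on the midpoint between the estimate and the truth. Given the midpoint, two nearly opposite sampling errors cannot both make the interval miss the same endpoint. The Gaussian isoperimetric inequality turns this into a one-dimensional normal tail bound.

We then determine how far the result extends. For Gaussian weights we find the limiting worst-case error of each endpoint when $d$ is proportional to $n$, and we show that one recentering removes the loss for all models at once. For general regular reduced forms we prove average validity uniformly over structural models. We also show that, at almost every fixed truth, coverage is at least nominal in logarithmic average over sample sizes. For discrete data we find the sharp rate at which the number of cells may grow.

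Average coverage is weaker than uniform coverage, which Procedure 3 does not have. In convex models, however, we show that the average does not conceal offsetting errors: appreciable undercoverage is confined to a set of small weight.

**Literature Review.** The closest result is Theorem 4.4 of CCT. We drop its half-space condition (their Assumption 4.7) and replace its pointwise conclusion by an average one. For a *fixed* model with almost everywhere differentiable endpoints, asymptotic average validity follows from standard arguments. The contribution here is that smoothness is unnecessary, and that one finite-sample bound covers all models, however densely their kinks are packed.

For linear Gaussian models with nonnegativity constraints, validity of the same interval at every parameter value was conjectured by Burrus (see Rust and Burrus, 1972). Batlle et al. (2023) disproved this. Our Theorem 5.1 shows that the conjectured coverage nearly holds at most values of the mean. Other failures of standard approximations at irregular points are studied by Drton (2009), Hirano and Porter (2012), and Shedden and Ekvall (2026). Bugni, Canay and Shi (2017), Kaido, Molinari and Stoye (2019), and Cho and Russell (2019) obtain uniformly valid subvector inference. They use resampled critical values and conditions on the geometry of the moment restrictions.

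Averaging coverage against smooth weights goes back at least to Stein (1985) and Woodroofe (1986), who derive expansions in smooth problems. The isoperimetric inequality is due to Borell (1975) and Sudakov and Tsirelson (1978). Our use of the symmetry between estimate and truth is similar in spirit to the forward–backward argument of Lyons and Zheng (1988). We know of no earlier statement of Lemma 4.1 or of (1).

Section 2 describes the procedure and Section 3 gives two examples. Section 4 establishes the coverage properties. Section 5 treats convex models and discrete data, and Section 6 concludes. Proofs are in Appendix A.

## 2 Description of the Procedure

A *model* consists of a parameter space $\Theta$, a reduced-form map $\theta\mapsto\gamma(\theta)$ into a set $G\subseteq\mathbb R^d$, and a scalar parameter of interest $\mu(\theta)$. Let $\Gamma=\gamma(\Theta)$. The identified set at reduced form $g$ is
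$$M(g)=\{\mu(\theta):\gamma(\theta)=g\}.$$
Write $u_+(g)=\sup M(g)$ and $u_-(g)=-\inf M(g)$. Both equal $-\infty$ outside $\Gamma$. Our only standing condition is that $u_\pm$ are Borel functions. This holds, for instance, if $\Theta$ is a closed subset of a Euclidean space and the two maps are continuous.

Let $L_n$ be a sample criterion on $G$, such as an average log-likelihood. The QLR is $Q_n(\theta)=2n[\sup_\Gamma L_n-L_n(\gamma(\theta))]$. As in CCT, $\alpha\in(0,1)$ is the nominal coverage. Put $t=\Phi^{-1}((1+\alpha)/2)$, so that $t^2=\chi^2_{1,\alpha}$ and $\Phi(-t)=(1-\alpha)/2$.

**[Procedure 3 of CCT, reported as an interval]**

1. Form $\widehat M=\{\mu(\theta):Q_n(\theta)\le t^2\}$.
2. Report $\widehat I=[\inf\widehat M,\ \sup\widehat M]$.

The coverage function is $c_n(\gamma)=\mathbb P_\gamma(M(\gamma)\subseteq\widehat I\,)$. It equals one outside $\Gamma$, so the weights of interest are those concentrated on $\Gamma$. In an overidentified model, $G$ should parameterize the distributions that satisfy the equality restrictions, so that $\Gamma$ has positive volume.

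**Remark 1.** Step 2 only adds endpoints when $\widehat M$ is connected, but it is needed in general. If $\hat\gamma\sim N(\gamma,I_2/n)$ and $M(\gamma)=\{\gamma_1,\gamma_2\}$ with $\gamma_1\ne\gamma_2$, then $\widehat M$ itself has limiting coverage $\alpha^2$.

The analysis uses a region that does not depend on the model:
$$D_n(g)=2n\big[\sup\nolimits_G L_n-L_n(g)\big],\qquad C_n=\{g\in G:D_n(g)\le t^2\}.$$
For a Borel function $u:\mathbb R^d\to[-\infty,\infty]$, say that a set $C$ *falls short of $\gamma$ under $u$* if $u(g)<u(\gamma)$ for every $g\in C$. Let $e_n(\gamma;u)$ be the $\mathbb P_\gamma$-probability that $C_n$ falls short of $\gamma$ under $u$. Such events are complements of projections of Borel sets. We complete all measures so that they are measurable, and we take $c_n$ to be measurable in $\gamma$, which is automatic in the Gaussian and multinomial cases.

**Lemma 2.1.** *If $M(\gamma)\not\subseteq\widehat I$, then $C_n$ falls short of $\gamma$ under $u_+$ or under $u_-$. Hence $1-c_n(\gamma)\le e_n(\gamma;u_+)+e_n(\gamma;u_-)$.*

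Throughout, $Z$ is a standard normal vector, $\nu$ is its law, and $B(x,r)$ is the closed Euclidean ball.

## 3 Two Illustrations

In both examples $\hat\gamma\sim N(\gamma,I_d/n)$, $L_n(g)=-\frac12\|\hat\gamma-g\|^2$ and $\alpha=0.95$.

### 3.1 Example 1: intersection bounds

Let $M(\gamma)=(-\infty,\min_j\gamma_j]$. When all the $\gamma_j$ are equal,
$$c_n(\gamma)=\mathbb P\Big(\sum_j (Z_j\wedge0)^2\le t^2\Big)=2^{-d}\sum_{j=0}^d\binom dj\,\mathbb P(\chi^2_j\le t^2).$$
This is $0.94$, $0.77$ and $0.45$ for $d=2$, $5$ and $10$. The failure occurs near ties, which occupy little volume when $n$ is large. One might therefore expect any average guarantee to rest on irregular points being rare. In the next example they are not.

### 3.2 Example 2: a parameter that is irregular almost everywhere

Let $b_i(\gamma)=1$ if the $i$th ternary digit after the point equals 1 in every coordinate of $\gamma$, and let $b_i(\gamma)=0$ otherwise. Take $\Theta=\mathbb R^d$, $\gamma(\theta)=\theta$, and the point-identified parameter $\mu(\gamma)=\sum_{i\ge1}3^{-i}b_i(\gamma)$.

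**Proposition 3.1.** *For almost every $\gamma$: $\liminf_n c_n(\gamma)=\mathbb P(\chi^2_d\le t^2)$.*

This is the lowest coverage that any model can have, and it equals $0.046$ when $d=10$. Yet with $d=10$, $n=1000$ and standard normal weight, (1) gives average coverage of at least $0.93$ in both examples.

## 4 Coverage Properties

### 4.1 Coverage properties in finite samples

**Assumption 4.1.** (Gaussian reduced form) *$G=\mathbb R^d$, $\hat\gamma\sim N(\gamma,I_d/n)$ and $L_n(g)=-\frac12\|\hat\gamma-g\|^2$.*

Here $C_n=B(\hat\gamma,t/\sqrt n)$. Any known nonsingular covariance reduces to this case by a linear change of coordinates. The next lemma is the basis of all our positive results. In it, $y$ is the midpoint of the truth $y-Az/2$ and the estimate $y+Az/2$.

**Lemma 4.1.** *Let $u$ be Borel, let $y\in\mathbb R^d$, let $A$ be a $d\times d$ matrix, and let $s>0$. Define*
$$E_y=\big\{z:\ u(y+\tfrac12Az+Ah)<u(y-\tfrac12Az)\ \text{ for all }\|h\|\le s\big\}.$$
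*Then the open $s$-neighborhood of $E_y$ is disjoint from its reflection through the origin, and $\nu(E_y)\le\Phi(-s)$.*

For a probability density $w$ on $\mathbb R^d$, define
$$\omega_n(w)=\tfrac12\,\mathbb E\int\Big|w\Big(y-\frac{Z}{2\sqrt n}\Big)-w(y)\Big|\,dy .$$

**Theorem 4.1.** *Let Assumption 4.1 hold. Then for all $n$, $d$, $\alpha$ and $w$:*

*(i) $\int e_n(\gamma;u)\,w(\gamma)\,d\gamma\le\Phi(-t)+\omega_n(w)$ for every Borel $u$;*

*(ii) $\int c_n(\gamma)\,w(\gamma)\,d\gamma\ge\alpha-\omega_n(w)$ for every model;*

*(iii) $\omega_n(w)\to0$ as $n\to\infty$, and $\omega_n(w)\le(8\pi n)^{-1/2}\int\|\nabla w\|$ if $w$ has an integrable weak gradient.*

No smaller cutoff has this property, because a linear point-identified parameter has coverage exactly $\alpha$. The interval does not depend on $w$, so the bound holds for all weights simultaneously.

In particular, the theorem can be read locally. Take $w=N(\gamma_0,R^2I_d/n)$ for any $\gamma_0$, however irregular the model is there. Averaging over $R$ standard errors in each coordinate gives coverage at least $\alpha-0.2\sqrt d/R$.

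#### 4.1.1 Models with many reduced-form parameters

With $w=N(0,I_d)$ the loss is at most $0.2\sqrt{d/n}$, so $d=o(n)$ suffices for average validity. The next theorem shows that this rate is sharp and that the loss comes entirely from the centering. Define
$$\beta(\kappa)=\Phi(t-\sqrt\kappa/2)-\Phi(-t-\sqrt\kappa/2),$$
which is strictly less than $\alpha$ for $\kappa>0$.

**Theorem 4.2.** *Let Assumption 4.1 hold.*

*(i) Let $w=N(0,I_d)$, $n\to\infty$ and $d/n\to\kappa\in(0,\infty)$. Then*
$$\sup_u\int e_n(\gamma;u)\,w(\gamma)\,d\gamma\to\Phi(\sqrt\kappa/2-t).$$
*For the point-identified parameter $\mu=\|\gamma\|$, average coverage converges to $\beta(\kappa)$.*

*(ii) Let $w=N(m,S)$ with $S$ positive definite, and replace $\hat\gamma$ in $L_n$ by*
$$\tilde\gamma=m+\big[S(S+I_d/n)^{-1}\big]^{1/2}(\hat\gamma-m).$$
*Then $\int c_nw\ge\alpha$ for every $n$, every $d$ and every model.*

The matrix in (ii) is the square root of the usual Bayes shrinkage factor, as in the ensemble estimator of Louis (1984). Its role here is to make the truth and the estimate exchangeable.

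### 4.2 Coverage properties in large samples

We now fix $d$ and drop normality.

**Assumption 4.2.** (Regular reduced form) *$G$ is open. For almost every $\gamma\in G$ there are an invertible matrix $A_\gamma$, measurable in $\gamma$, and random vectors $\mathbb V_n\rightsquigarrow N(0,I_d)$ under $\mathbb P_\gamma$ such that, for each $R<\infty$,*
$$\sup_{\|v\|\le R}\Big|D_n\big(\gamma+A_\gamma v/\sqrt n\big)-\|v-\mathbb V_n\|^2\Big|=o_{\mathbb P_\gamma}(1).$$

**Discussion of Assumption 4.2:** This is the classical quadratic expansion for the unrestricted reduced form. It holds for regular likelihoods with a consistent maximizer, with $A_\gamma$ the inverse square root of the information matrix. It also holds for optimally weighted minimum-distance criteria, and so covers inequality restrictions on a finite vector of means. It requires no uniformity in $\gamma$, and it places no restriction on $\Theta$, $\Gamma$ or $\mu$.

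**Theorem 4.3.** *Let Assumption 4.2 hold, and let the model depend arbitrarily on $n$. Then:*

*(i) $\liminf_{n\to\infty}\int c_nw\ge\alpha$ for every probability density $w$ on $G$;*

*(ii) for almost every $\gamma\in G$,*
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{c_n(\gamma)}{n}\ \ge\ \alpha .$$

Part (i) is uniform over models, since a nearly least favorable model may be chosen for each $n$. Part (ii) concerns a fixed truth and involves no weight. It implies that, at almost every $\gamma$ where $c_n(\gamma)$ converges, the limit is at least $\alpha$. Proposition 3.1 shows that the average over $n$ cannot be dropped.

### 4.3 Coverage properties for vector-valued subvectors

At the end of their Section 4.3, CCT consider extending Procedure 3 to vectors by raising the degrees of freedom. Even on average, and even for linear models, no cutoff below the projection cutoff $\chi^2_{d,\alpha}$ works in general.

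**Proposition 4.1.** *Let Assumption 4.1 hold, and fix $\xi>0$ and $\varepsilon>0$. There is a model with polyhedral $\Theta$, linear maps and $\mu\in\mathbb R^2$ such that, for every $\gamma$ in an open ball,*
$$\limsup_{n\to\infty}\ \mathbb P_\gamma\big(M(\gamma)\subseteq\{\mu(\theta):Q_n(\theta)\le\xi\}\big)\le\mathbb P(\chi^2_d\le\xi)+\varepsilon .$$

This CS is already convex, so taking a convex hull does not help. The degrees of freedom needed for a model-free guarantee thus jump from $1$ to $d$ when the dimension of $\mu$ goes from one to two.

## 5 Convex Models and Discrete Data

### 5.1 Convex models

Call a model *convex* if $\Theta$ is convex and both $\gamma(\cdot)$ and $\mu(\cdot)$ are affine. This includes intersection bounds, optimal transport bounds with estimated marginals, and linear programs whose right-hand side is estimated.

**Theorem 5.1.** *Let Assumption 4.1 hold and let the model be convex. Then $\int(\alpha-c_n)_+\,w\le2\omega_n(w)$. Hence, for every $\varepsilon>0$,*
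$$\int_{\{c_n<\alpha-\varepsilon\}}w\ \le\ 2\omega_n(w)/\varepsilon .$$

The Burrus problem has $\Theta=\mathbb R^p_+$, $\gamma(\theta)=K\theta$, $\mu(\theta)=h'\theta$ and $n=1$. For $w=N(m,R^2I_d)$, the means at which coverage is below $\alpha-\varepsilon$ have weight at most $0.4\sqrt d/(R\varepsilon)$. This bound does not depend on $K$, $h$ or $p$. Note that the weight is placed on $K\theta$ and not on $\theta$.

### 5.2 Discrete data with many cells

Let $N=(N_1,\dots,N_k)$ be multinomial with $n$ trials and probability vector $p$, where $k=k_n\ge2$. Let $G$ be the simplex and let $L_n$ be the average log-likelihood, so that
$$D_n(q)=2\sum_jN_j\log\frac{N_j}{nq_j}.$$
Write $\bar c_n$ for the average of $c_n(p)$ under the uniform distribution on the simplex.

**Theorem 5.2.** *(i) If $k^2\log k/n\to0$, then $\liminf_n\bar c_n\ge\alpha$ for every sequence of models.*

*(ii) If $k^2\log k/n\to\kappa\in(0,\infty)$, then $\limsup_n\bar c_n\le\beta(\kappa)<\alpha$ for the point-identified parameter $\mu(p)=\sum_j\log p_j$ on the open simplex.*

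Thus the dimension that can be allowed for all measurable, partially identified parameters is the dimension at which one smooth, point-identified parameter already fails. Gaussian approximation through square roots of counts is standard; see Carter (2002) for cells of comparable probability. The logarithm here comes from the small cells of a typical point of the simplex.

## 6 Conclusion

The $\chi^2_1$ profile interval covers the identified set of any scalar parameter on average, with an error that depends on the weight and not on the structural model. The result uses only the ordering of the real line and the symmetry of the Gaussian limit. It gives Procedure 3 a justification when the half-space condition cannot be checked. A researcher who has reason to believe that the truth lies at a kink, as with exact ties in Example 1, still needs a uniformly valid method. Infinite-dimensional reduced forms remain to be studied.

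## Appendix A: Proofs

Beyond textbook probability, we use two published results.

**Gaussian isoperimetry** (Borell, 1975; Sudakov and Tsirelson, 1978). If $E\subseteq\mathbb R^d$ is measurable and $E^s$ is its open $s$-neighborhood, then $\nu(E^s)\ge\Phi(\Phi^{-1}(\nu(E))+s)$.

**Quadratic coupling** (Rio, 2009). There is a universal $C$ with the following property. If $\xi_1,\dots,\xi_m$ are i.i.d. with mean zero and variance one, then $m^{-1/2}\sum_i\xi_i$ can be coupled with a standard normal variable so that their mean squared difference is at most $C\,\mathbb E\xi_1^4/m$.

### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 2.1.** We may assume $\gamma\in\Gamma$. Suppose $C_n$ does not fall short under $u_+$. Then some $g\in C_n$ has $u_+(g)\ge u_+(\gamma)>-\infty$. Since $Q_n(\theta)\le D_n(\gamma(\theta))$, we have $M(g)\subseteq\widehat M$, and so $\sup\widehat M\ge\sup M(\gamma)$. The same argument with $u_-$ handles the lower endpoint. ∎

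**Proof of Proposition 3.1.** The interval covers whenever $\gamma\in C_n$, so $c_n\ge\mathbb P(\chi^2_d\le t^2)$.

For almost every $\gamma$ and every $m$, there is an $i$ with $b_{i+1}(\gamma)=\dots=b_{i+2m}(\gamma)=1$. Let $J$ be the half-open triadic cube of side $3^{-i}$ containing $\gamma$. Then $\gamma$ lies in the concentric cube $J'$ of side $3^{-i-2m}$.

If $g\in J\setminus J'$, the sequences $b(g)$ and $b(\gamma)$ first differ at some $l\in(i,i+2m]$, where $b_l(g)=0$. Therefore
$$\mu(g)\le\mu(\gamma)-3^{-l}/2\le\mu(\gamma)-3^{-i-2m}/2 .$$
So coverage requires that $C_n$ meet $J'$ or leave $J$. Take $n=9^{i+m}$. Meeting $J'$ requires $\sqrt n\|\hat\gamma-\gamma\|\le t+\sqrt d\,3^{-m}$. The probability of leaving $J$ tends to zero as $m\to\infty$, because $J$ has side $3^m/\sqrt n$. ∎

### A.2 Proofs for Section 4

**Proof of Lemma 4.1.** Suppose $z,z'\in E_y$ and $\|z+z'\|\le2s$. Put $h=-(z+z')/2$. The defining inequalities for $z$ and $z'$ at this $h$ are
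$$u(y-\tfrac12Az')<u(y-\tfrac12Az)\qquad\text{and}\qquad u(y-\tfrac12Az)<u(y-\tfrac12Az'),$$
a contradiction. So $\|z+z'\|>2s$ for all $z,z'\in E_y$, and $E_y^s$ is disjoint from $-E_y^s$. By symmetry of $\nu$, we have $\nu(E_y^s)\le1/2$. Gaussian isoperimetry now gives $\Phi^{-1}(\nu(E_y))+s\le0$. ∎

**Proof of Theorem 4.1.** Put $\sigma=n^{-1/2}$. Draw $\gamma\sim w$ independently of $Z$, and set $\hat\gamma=\gamma+\sigma Z$ and $Y=\gamma+\sigma Z/2$. Then $C_n$ falls short of $\gamma$ under $u$ exactly when $Z\in E_Y$, with $A=\sigma I_d$ and $s=t$ in Lemma 4.1.

The pair $(Y,Z)$ has law $w(y-\sigma z/2)\,dy\,\nu(dz)$. Its total variation distance from the product law $w(y)\,dy\,\nu(dz)$ is $\omega_n(w)$. Under the product law, Lemma 4.1 and Fubini's theorem show that $\{Z\in E_Y\}$ has probability at most $\Phi(-t)$. This proves (i).

Under the product law, the union of the events for $u_+$ and $u_-$ has probability at most $1-\alpha$. Lemma 2.1 and one use of the total variation bound give (ii).

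For (iii), translation is continuous in $L^1$, so $\omega_n(w)\to0$ by dominated convergence. The explicit bound follows from
$$\int|w(y-h)-w(y)|\,dy\le\int|h'\nabla w|\qquad\text{and}\qquad\mathbb E|Z'v|=\sqrt{2/\pi}\,\|v\|. \qquad ∎$$

**Proof of Theorem 4.2.** (i) Keep the preceding notation and put $\tau^2=(1+\sigma^2/4)^{-1}$. Given $Y$, the vector $Z$ is $N(a,\tau^2I_d)$ with $a=\sigma\tau^2Y/2$. Let $f$ be this conditional density. Since $E_Y^t$ is disjoint from its reflection,
$$\int_{E_Y^t}f\ \le\ \tfrac12\int\max\{f(z),f(-z)\}\,dz=\Phi(\|a\|/\tau).$$
Isoperimetry for $N(a,\tau^2I_d)$ gives $\mathbb P(Z\in E_Y\mid Y)\le\Phi((\|a\|-t)/\tau)$ for every $u$. Since $\tau\to1$ and $\|a\|\to\sqrt\kappa/2$ in probability, this proves the upper bound.

For the lower bound, observe that
$$\sqrt n\,(\|\hat\gamma\|-\|\gamma\|)=\frac{2\gamma'Z+\|Z\|^2/\sqrt n}{\|\hat\gamma\|+\|\gamma\|}\rightsquigarrow N(\sqrt\kappa/2,\,1),$$
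because the denominator is $2\sqrt d\,(1+o_{\mathbb P}(1))$. The ball $C_n$ falls short under $u=-\|\cdot\|$ when this statistic exceeds $t$. The interval covers $\|\gamma\|$ exactly when its absolute value is at most $t$. Both claims follow.

(ii) Take $m=0$ and write $T=[S(S+I_d/n)^{-1}]^{1/2}$. With $\gamma\sim w$, both $\gamma$ and $\tilde\gamma$ have covariance $S$, and their cross-covariance $ST$ is symmetric. Hence $Y=(\gamma+\tilde\gamma)/2$ is independent of $\tilde\gamma-\gamma$. The latter equals $AZ$ with $A=[2S(I_d-T)]^{1/2}$.

Let $\lambda$ be an eigenvalue of $S$ and $r\in(0,1)$ the corresponding eigenvalue of $T$. Since $\lambda(1-r^2)=r^2/n$,
$$2\lambda(1-r)=\frac1n\cdot\frac{2r^2}{1+r}\le\frac1n .$$
So $C_n=B(\tilde\gamma,t/\sqrt n)$ contains $\{\tilde\gamma+Ah:\|h\|\le t\}$. If $C_n$ falls short, then $Z\in E_Y$ with $s=t$. Apply Lemma 4.1 conditionally on $Y$, and then Lemma 2.1. ∎

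**Proof of Theorem 4.3.** *Step 1: reduction to a fixed covariance.* Fix $s\in(0,t)$ and $\delta>0$. For an invertible matrix $A$, let $\psi_n(\gamma;u,A,s)$ be the probability that $\gamma+n^{-1/2}A\,B(Z,s)$ falls short of $\gamma$ under $u$.

Put $\eta=(t-s)/3$ and choose $R$ with $\mathbb P(\|Z\|+s>R)\le\delta$. Enumerate the invertible rational matrices. Let $G_A$ be the set of $\gamma$ satisfying Assumption 4.2 for which $A$ is the first with $\|A_\gamma^{-1}A-I_d\|\le\eta/R$ in operator norm. These countably many measurable sets partition almost all of $G$.

Fix $\gamma\in G_A$. On an extended probability space, choose standard normal vectors $Z_n$ with $\mathbb V_n-Z_n\to0$ in probability. Suppose that $\|Z_n\|+s\le R$ and $\|\mathbb V_n-Z_n\|\le\eta$. Then each $z\in B(Z_n,s)$ satisfies $Az=A_\gamma v$ with
$$\|v\|\le R+\eta,\qquad\|v-\mathbb V_n\|\le s+2\eta<t .$$
By Assumption 4.2, $C_n$ contains $\gamma+n^{-1/2}A\,B(Z_n,s)$ with probability at least $1-\delta-o(1)$. Lemma 2.1 gives
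$$1-c_n(\gamma)\le\psi_n(\gamma;u_+,A,s)+\psi_n(\gamma;u_-,A,s)+\delta+o(1), \tag{2}$$
where $u_\pm$ may depend on $n$.

*Step 2: part (i).* After a linear change of coordinates, Theorem 4.1(i) and (iii) apply with cutoff $s$ and weight proportional to $w\mathbf 1_{G_A}$. They give
$$\limsup_n\int_{G_A}\psi_n(\gamma;u_\pm,A,s)\,w(\gamma)\,d\gamma\le\Phi(-s)\int_{G_A}w .$$
Integrate (2) and sum over $A$, using dominated convergence. The result is $\limsup_n\int(1-c_n)w\le2\Phi(-s)+\delta$. Let $s\uparrow t$ and $\delta\downarrow0$.

*Step 3: part (ii).* Apply (2) along countably many $s\uparrow t$ and $\delta\downarrow0$. It then suffices to prove, for fixed $A$ and $s$ and any Borel functions $u_n$, that
$$\limsup_N\frac1{\log N}\sum_{n\le N}\frac{\psi_n(\gamma;u_n,A,s)}n\le\Phi(-s)\quad\text{for almost every }\gamma. \tag{3}$$
We may take $A=I_d$ and drop it from the notation.

Fix $0<\varepsilon<\min(1,s/2)$. Let $j(n)$ be the least $j$ for which dyadic cubes of side $2^{-j}$ have diameter at most $\varepsilon/\sqrt n$. In each cube of side $2^{-j(n)}$, choose a point at which $\psi_n(\cdot\,;u_n,s)$ is within $1/n$ of its supremum over that cube. Write $g^*$ for the chosen point in the cube containing $g$, and define
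$$f_n(g)=\psi_n(g^*;u_n,s),\qquad u_n^*(g)=u_n(g^*).$$
If $g\in B(\gamma+Z/\sqrt n,\,(s-2\varepsilon)/\sqrt n)$, then $g^*\in B(\gamma^*+Z/\sqrt n,\,s/\sqrt n)$. Hence
$$\psi_n(\gamma;u_n,s)-1/n\ \le\ f_n(\gamma)\ \le\ \psi_n(\gamma;u_n^*,s-2\varepsilon).$$

The uniform density on a cube of side $\ell$ has $\omega_n\le d/(\ell\sqrt n)$. For $\ell=2^{m-j(n)}$ this is at most $2^{1-m}d^{3/2}/\varepsilon$. Choose $m$ to make this at most $\varepsilon$. By Theorem 4.1(i), the average of $f_n$ over every dyadic cube of side $2^{m-j(n)}$ is then at most $b:=\Phi(-s+2\varepsilon)+\varepsilon$.

Regard a unit lattice cube as a probability space with its dyadic filtration $(\mathcal F_j)$. Put
$$F_j=\sum_{n:\,j(n)=j}\frac{f_n}{n},\qquad a_j=\sum_{n:\,j(n)=j}\frac1n .$$
Then $a_j\to\log4$. Also $F_j$ is $\mathcal F_j$-measurable, $0\le F_j\le a_j$, and $\mathbb E[F_j\mid\mathcal F_{j-m}]\le ba_j$ for $j\ge m$.

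Along each residue class modulo $m$, the variables $F_j-\mathbb E[F_j\mid\mathcal F_{j-m}]$ are bounded martingale differences. Their strong law gives
$$\sum_{j\le J}F_j\le b\sum_{j\le J}a_j+o(J)$$
almost everywhere. So the left side of (3) is at most $b$. Letting $\varepsilon\downarrow0$ along a sequence proves (3). ∎

**Proof of Proposition 4.1.** Choose unit vectors $a_1,\dots,a_m\in\mathbb R^d$, with $m\ge3$, dense enough in the sphere that
$$\mathbb P\big(\max_ia_i'Z\le\sqrt\xi\big)\le\mathbb P(\chi^2_d\le\xi)+\varepsilon .$$
Let $v_1,\dots,v_m\in\mathbb R^2$ be the outward unit normals of a regular $m$-gon. Take
$$\Theta=\{(\mu,g):v_i'\mu\le1-a_i'g\ \text{ for all }i\},\qquad\gamma(\mu,g)=g .$$
For $\gamma$ in a small open ball about zero, $M(\gamma)$ is a polygon with all $m$ sides. So for each $i$ it contains a point $\mu_i$ with $v_i'\mu_i=1-a_i'\gamma$.

With probability tending to one, $\hat\gamma\in\Gamma$ and therefore $Q_n(\mu,g)=n\|\hat\gamma-g\|^2$. If the CS then contains $\mu_i$, some $g$ satisfies $a_i'g\le a_i'\gamma$ and $\sqrt n\|\hat\gamma-g\|\le\sqrt\xi$. This forces $\sqrt n\,a_i'(\hat\gamma-\gamma)\le\sqrt\xi$. Covering $M(\gamma)$ requires all $m$ of these inequalities. ∎

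### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** Let $u$ be $u_+$ or $u_-$. It is concave on the convex set $\Gamma$, where it takes values in $(-\infty,\infty]$. We construct a Borel function $\tilde u$ with two properties:

(a) $u(g)<u(\gamma)$ implies $\tilde u(g)<\tilde u(\gamma)$;

(b) for every $\gamma$, the set $U_\gamma=\{g:\tilde u(g)\ge\tilde u(\gamma)\}$ is convex and does not contain $\gamma$ in its interior.

If $u$ is constant on $\mathbb R^d$, take $\tilde u(g)=g_1$. Otherwise let $K$ be the convex, possibly empty, set of maximizers of $u$, and put
$$\tilde u(g)=\arctan u(g)+\operatorname{dist}(g,K^c)-\operatorname{dist}(g,\Gamma).$$
If $u(g)<u(\gamma)$, then $g\notin K$ and $\gamma\in\Gamma$, which gives (a). For (b) there are three cases.

- If $\gamma\in\Gamma\setminus K$, then $U_\gamma=\{u\ge u(\gamma)\}$, which is convex. Were $\gamma$ interior, it would lie strictly between a point of $U_\gamma$ and a point with a larger value of $u$. This contradicts concavity.
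- If $\gamma\in K$, then $U_\gamma=\{g\in K:\operatorname{dist}(g,K^c)\ge\operatorname{dist}(\gamma,K^c)\}$. This is convex because the distance is concave on $K$. Either $\gamma$ is a limit of points of $K^c$, or moving toward a nearest boundary point of $K$ lowers the distance.
- If $\gamma\notin\Gamma$, then $U_\gamma=\{g:\operatorname{dist}(g,\Gamma)\le\operatorname{dist}(\gamma,\Gamma)\}$. This is convex and has $\gamma$ on its boundary.

By (b), there is a unit vector $a$ with $a'(g-\gamma)\le0$ on $U_\gamma$. If $\sqrt n\,a'(\hat\gamma-\gamma)>t$, then $C_n$ misses $U_\gamma$. So $e_n(\gamma;\tilde u)\ge\Phi(-t)$ for every $\gamma$, and
$$f=e_n(\cdot\,;\tilde u_+)+e_n(\cdot\,;\tilde u_-)-(1-\alpha)$$
is nonnegative. By (a) and Lemma 2.1, $(\alpha-c_n)_+\le f$. Theorem 4.1(i) gives $\int fw\le2\omega_n(w)$. The last claim is Markov's inequality. ∎

**Proof of Theorem 5.2.** Draw $p$ uniformly from the simplex. Square roots of vectors are taken coordinatewise. Put
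$$a_j=np_j,\qquad H=\sum_j\frac1{a_j},\qquad U_j=\frac{N_j-a_j}{\sqrt{a_j}},\qquad P=I_k-\sqrt p\,\sqrt p^{\,\prime}.$$
The binomial moment formula gives $\mathbb E[U_j^4\mid p]\le3+1/a_j$.

Extend the sample to an infinite sequence. Let $N^\circ$ count its first $n^\circ$ observations, where $n^\circ$ is an independent Poisson variable with mean $n$. Given $p$, the variables $W_j=(N_j^\circ-a_j)/\sqrt{a_j}$ are independent standardized Poisson variables, and $(PW)_j=(N_j^\circ-n^\circ p_j)/\sqrt{a_j}$. Conditioning on $n^\circ$ shows that
$$\mathbb E\big[\|U-PW\|^2\mid p\big]=\frac{(k-1)\,\mathbb E|n^\circ-n|}{n}\le\frac{k}{\sqrt n}. \tag{4}$$
In both parts of the theorem, $k/\sqrt n\to0$.

*Part (i), Step 1: Gaussian approximation.* The density of each $p_j$ is at most $k$. Split the sum defining $H$ according to whether $p_j\ge k^{-2}$. Jensen's inequality on the first part, and subadditivity of the square root on the second, give
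$$\mathbb E\sqrt H\le\frac{k\sqrt{2\log k}+2k}{\sqrt n}\to0. \tag{5}$$
So $\min_ja_j\ge1/H\to\infty$ in probability. Also $\max_j|N_j/a_j-1|^2\le\sum_jU_j^2/a_j$, whose conditional mean is at most $H$. Hence $\min_jN_j\to\infty$ in probability.

If $a_j\ge1$, write $N_j^\circ$ as a sum of $\lceil a_j\rceil$ i.i.d. Poisson variables. Their standardized fourth moment is at most 5. The quadratic coupling gives a standard normal $Z_j$ with $\mathbb E[(W_j-Z_j)^2\mid p]\le C'/a_j$ for a universal $C'\ge2$. If $a_j<1$, an independent $Z_j$ satisfies the same bound. Coupling the coordinates independently gives $Z\sim N(0,I_k)$, independent of $p$, with $\mathbb E[\|W-Z\|^2\mid p]\le C'H$.

Let $x=2\sqrt N$. Then
$$|x_j-2\sqrt{a_j}-U_j|=\frac{(\sqrt{N_j}-\sqrt{a_j})^2}{\sqrt{a_j}}\le\frac{U_j^2}{\sqrt{a_j}} .$$
The sum of the squares of these errors has conditional mean at most $3H+H^2$. Combining this with (4) and (5),
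$$\|x-2\sqrt{np}-PZ\|=o_{\mathbb P}(1). \tag{6}$$

*Step 2: lifting the weight to $\mathbb R^k$.* Put $\ell=(n/k)^{1/4}$. Let $\rho$ be independent of everything above, with the symmetric triangular density $f$ on $[2\sqrt n,\,2\sqrt n+2\ell]$. Set $\gamma=\rho\sqrt p$.

On the positive part of the unit sphere, $\sqrt p$ has density proportional to the product of its coordinates. So $\gamma$ has the compactly supported Lipschitz density
$$w(g)\ \propto\ f(\|g\|)\,\|g\|^{1-2k}\prod_j(g_j)_+ .$$
Differentiating the three factors and using $\rho\ge2\sqrt n$,
$$\int\|\nabla w\|\le\frac2\ell+\frac k{\sqrt n}+\frac12\,\mathbb E\sqrt H\to0 .$$

For $g\ne0$ let $q(g)=(g_j^2/\|g\|^2)_j$, so that $q(\gamma)=p$. Define $q(0)$ arbitrarily. Fix $s\in(0,t)$ and apply Theorem 4.1(i) and (iii) with dimension $k$, sample size one and cutoff $s$. Uniformly over Borel functions $u$ on the simplex,
$$\mathbb P\big(B(\gamma+Z,s)\text{ falls short of }\gamma\text{ under }u\circ q\big)\le\Phi(-s)+o(1). \tag{7}$$

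*Step 3: the ball maps into $C_n$.* All estimates in this step are uniform over $g=\gamma+Z+h$ with $\|h\|\le s$. Write $g=\tilde\rho\sqrt p+P(Z+h)$, where $\tilde\rho=2\sqrt n+O_{\mathbb P}(\ell)$. Put $b=(2\sqrt n/\tilde\rho)\,g$, so that $q(b)=q(g)$.

We have $\|Z\|=O_{\mathbb P}(\sqrt k)$ and $\ell\sqrt{k/n}\to0$. So (6) gives $\|b-x\|\le s+o_{\mathbb P}(1)$. Since $\min_jx_j\to\infty$, it follows that $\max_j|b_j/x_j-1|=o_{\mathbb P}(1)$. With $\lambda_j=b_j^2/4$,
$$D_n(q(b))\le2\sum_j\Big[N_j\log\frac{N_j}{\lambda_j}-N_j+\lambda_j\Big]\le\sum_j\frac{(N_j-\lambda_j)^2}{\min(N_j,\lambda_j)}=(1+o_{\mathbb P}(1))\,\|b-x\|^2 .$$
The first inequality is $\log r\le r-1$ at $r=\sum_j\lambda_j/n$. The second is Taylor's theorem in $N_j$ about $\lambda_j$.

Thus $q(B(\gamma+Z,s))\subseteq C_n$ with probability tending to one. On that event, if $C_n$ falls short of $p$ under $u$, then the event in (7) occurs. Lemma 2.1 gives $1-\bar c_n\le2\Phi(-s)+o(1)$. Let $s\uparrow t$.

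*Part (ii).* Here $k\to\infty$. Write $p_j=T_j/\sum_iT_i$ with i.i.d. standard exponential variables $T_j$. With probability tending to one, no $1/T_j$ exceeds $k\log k$. The sum of the $1/T_j$ truncated at this level has mean $(1+o(1))k\log k$ and variance $O(k^2\log k)$. Hence $H\to\kappa$ in probability.

Also $\min_ja_j\to\infty$ in probability, because $k\min_jT_j$ is standard exponential and $n/k^2\to\infty$. By passing to subsequences and applying Fatou's lemma, it suffices to bound $c_n(p)$ along deterministic sequences with $H\to\kappa$ and $\min_ja_j\to\infty$. Along such a sequence $\sum_ja_j^{-2}\to0$, and three facts hold.

- The sum $\sum_jU_j/\sqrt{a_j}$ is a centered sum of $n$ i.i.d. terms bounded by $1/\min_ja_j$. Its variance is $H-k^2/n\to\kappa$. So it converges in law to $N(0,\kappa)$.
- The sum $\sum_jW_j^2/a_j$ has mean $H$ and variance $\sum_j(2+1/a_j)a_j^{-2}\to0$. By (4),
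$$\sum_j\frac{(U_j-W_j)^2}{a_j}\le\frac{2\|U-PW\|^2}{\min_ja_j}+\frac{2k}{n}\big(\sqrt p^{\,\prime}W\big)^2=o_{\mathbb P}(1).$$
So $\sum_jU_j^2/a_j\to\kappa$ in probability.
- We have $\mathbb E\sum_jU_j^4/a_j^2\to0$, so $\max_j|N_j/a_j-1|=o_{\mathbb P}(1)$.

A second-order expansion of the logarithm now gives
$$\mu(N/n)-\mu(p)=\sum_j\log\big(1+U_j/\sqrt{a_j}\big)\rightsquigarrow N(-\kappa/2,\,\kappa). \tag{8}$$
The third fact also gives $\min_jN_j\to\infty$ and $\sum_j1/N_j\to\kappa$ in probability.

In this model $Q_n=D_n$. For $q\in C_n$ put $r_j=nq_j/N_j-1$. Since $\sum_jN_jr_j=0$,
$$D_n(q)=2\sum_jN_j\big[r_j-\log(1+r_j)\big].$$
The summands are nonnegative, and $D_n(q)\le t^2$. So, uniformly over $C_n$, we have $\max_j|r_j|=o_{\mathbb P}(1)$ and then $\sum_jN_jr_j^2\le t^2+o_{\mathbb P}(1)$. By the Cauchy–Schwarz inequality,
$$|\mu(q)-\mu(N/n)|\le(1+o_{\mathbb P}(1))\sum_j|r_j|\le t\sqrt\kappa+o_{\mathbb P}(1).$$
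Coverage therefore requires $|\mu(N/n)-\mu(p)|\le t\sqrt\kappa+o_{\mathbb P}(1)$. By (8), the probability of this event converges to $\beta(\kappa)$. ∎
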